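# SOLVING SEPARABLE CONVEX PROGRAMS IN $O(\chi\log^2(1/\varepsilon))$ ROW SWEEPS WITHOUT STORING MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Hildreth's algorithm reads an $m\times n$ matrix $A$ row by row. It stores a multiplier for every row, and even for a fixed $A$ it may need a number of sweeps of order $1/\varepsilon$ to reach accuracy $\varepsilon$. We give a simultaneous row-action method that has neither drawback. It stores a fixed number of vectors in $R^n$ and allows each row to carry an arbitrary closed proper convex function of one variable, accessed through its proximal map. If a primal-dual solution exists and bounds on its norms are given, relative residuals of order $\varepsilon$ are reached in $O(\chi\log^2(1/\varepsilon))$ sweeps, where $\chi$ is a condition number of $A$ alone. For interval constrained quadratic programs, a similar bound holds for the distance to the solution. The key result is that, for a regularized problem with condition number $K\ge5\chi^2$, the norm of the gradient can be halved in $O(\chi\log(K/\chi^2))$ sweeps. For $\chi\ge\sqrt2$, this order is optimal among deterministic methods that access $A$ through matrix-vector products. We also show that a natural class of methods, which contains ours, cannot avoid a product of two logarithms.

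## 1 Introduction

Let $A$ be an $m\times n$ matrix with nonzero rows $a_1,\dots,a_m$. We study the interval constrained quadratic program

$$\mathrm P:\quad \min\ \tfrac12\|x-x^0\|^2\quad\text{s.t.}\quad\gamma\le Ax\le\delta,$$

together with the dual pair of separable convex programs

$$\mathrm M:\quad \min\ \sum_{i=1}^m h_i(\langle a_i,x\rangle)-\langle c,x\rangle,\qquad\qquad
\mathrm D:\quad \min\ \sum_{i=1}^m f_i(u_i)\quad\text{s.t.}\quad A^Tu=c .$$

Here the $h_i:R\to(-\infty,\infty]$ are closed proper convex functions and $f_i$ is the conjugate of $h_i$. Norms are Euclidean or spectral unless indicated otherwise. In P we allow $\gamma_i=\delta_i$ and infinite endpoints. An objective $\frac12\|x-x^0\|_Q^2$ with $Q$ positive definite is covered by a change of variables, which replaces $A$ by $AQ^{-1/2}$. The pair M, D includes linear programs, $\ell_p$ and logistic regression, entropy maximization, and the nonlinear transportation problems to which row-action methods have long been applied [21].

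Hildreth's algorithm [10] solves P by *sweeps*, in each of which every row is read once and the data are left unchanged. Herman and Lent [9] showed that one multiplier per interval is enough. Shimazu, Fukushima and Ibaraki [18] added over-relaxation, proved that the convergence is eventually linear, and applied the method to quadratic transportation problems. These papers pursue two economies, fewer stored multipliers and fewer sweeps. We ask how far both can be taken at once.

Eventual linear convergence says little about the number of sweeps, because the iteration can stall [3]. For example, take $x^0=(1,1)$ and the constraints $x_1\le0$, $x_2\le0$, $x_1+2x_2\le-s$, where $0<s\le1$. The solution is $(0,-s/2)$. Each of the first $\lfloor5/(2s)\rfloor$ sweeps of Hildreth's algorithm ends at $(-s/5,-2s/5)$, while the first two multipliers descend from 1 in steps of $s/5$ and $2s/5$. The methods of Halpern and Haugazeau store no multipliers, but the rates known for them are sublinear [2, 15].

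Our bounds are expressed through

$$\kappa=\kappa(A)=\max_I\|A_I^\dagger\|,\qquad \chi=\alpha\kappa .$$

The maximum is over the nonempty sets $I$ of linearly independent rows, $\dagger$ denotes the pseudoinverse, and $\alpha\ge\|A\|$ is a bound supplied to the algorithm. Note that $\chi\ge1$. We present a method that stores at most eight vectors in $R^n$ and a fixed number of scalars, and we prove the following in exact arithmetic.

* For a smooth, strongly convex regularization of M with condition number $K\ge5\chi^2$, the method reduces the gradient by a factor $\varepsilon$ in $O(\chi\log(K/\chi^2)\log(1/\varepsilon))$ sweeps, without knowing $\kappa$ (Theorem 4.1). The classical accelerated bound has $\sqrt K$ in place of $\chi\log(K/\chi^2)$.
* If P is feasible and $\kappa$ is known, the method solves P to relative error $\varepsilon$ in $O(\chi\log(1/\varepsilon)\log(\chi/\varepsilon))$ sweeps, uniformly in $x^0,\gamma,\delta$. An overestimate of $\kappa$ enters only the logarithms (Theorem 4.2).
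* If M and D have a primal-dual solution with known norm bounds, the method reaches relative residuals of order $\varepsilon$ in $O(\chi\log^2(1/\varepsilon))$ sweeps, *whatever the functions $h_i$ are* (Theorem 4.3). No smoothness, strong convexity, polyhedrality or error bound is assumed.

The closest earlier result known to us is due to Cole, Hertrich, Tao and Végh [7]. They treat problem D with linear costs and box constraints. Their first order method takes $O(m^{3/2}n^2\|A^T\|_1^2\bar\kappa^3\log^3(\cdot))$ gradient steps on vectors of length $m$, where $\bar\kappa$ is a circuit imbalance measure and the logarithm contains the data and the accuracy. With $\alpha=\|A\|$, their Lemma 3.3 gives $\chi\le m^{1/2}n\|A^T\|_1\bar\kappa$. Thus our count is smaller already for linear programs, although their method also detects infeasibility and ours does not.

For nonlinear costs, complexity bounds governed by the matrix go back to Hochbaum and Shanthikumar [11], who solve a sequence of linear programs. For networks they are also provided by $\varepsilon$-relaxation [6]. We know of no earlier first order method with a bound like that of Theorem 4.3 for general $A$ and $h_i$, even with unrestricted storage.

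Our method borrows several ideas. Its subproblems are those of the proximal method of multipliers [17], solved to a relative error as in [19]. Its parameters run through a geometric cycle, as in the alternating direction method [16] and in scaling algorithms. Representing a long vector implicitly by a short one is familiar from streaming algorithms [1]. The new points are a potential that telescopes over the whole cycle (Lemma 4.3), and a shift that lets a single vector in $R^n$ represent all multipliers at the end of every cycle.

Section 2 collects the tools and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains closing remarks.

## 2 Preliminaries

### 2.1 The regularized problem

For $\tau>0$, let $h_i^\tau(t)=\min_p\{h_i(p)+(t-p)^2/(2\tau)\}$ be the Moreau envelope of $h_i$, and let $\psi_i^\tau$ be its derivative. One proximal step for $h_i$ or for $f_i$ evaluates $\psi_i^\tau$. This function is nondecreasing and $1/\tau$-Lipschitz. Write $h(p)=\sum_ih_i(p_i)$, and let $\psi^\tau$ act on $R^m$ componentwise. Then

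$$v=\psi^\tau(t)\iff v\in\partial h(t-\tau v). \tag{1}$$

For $\mu,\nu>0$, define

$$F(x)=\frac\mu2\|x\|^2-\langle c,x\rangle+\sum_{i=1}^mh_i^\nu(\langle a_i,x\rangle),\qquad u(x)=\psi^\nu(Ax), \tag{2}$$

so that $\nabla F(x)=\mu x-c+A^Tu(x)$. Every convex function on $R$ with a $1/\nu$-Lipschitz derivative is an envelope $h_i^\nu$, so (2) is also the general smooth problem of this form. We put

$$K=\frac{\alpha^2}{\mu\nu}$$

and assume $K\ge1$, which can be arranged by increasing $\alpha$.

### 2.2 A bound on the multipliers

The next lemma is a regularized form of a known property of weighted least squares [5, 20]; see also [8]. We include a proof.

**Lemma 2.1** *For every $\mu>0$ and every diagonal matrix $D\ge0$, we have*
$$\|(\mu I+A^TDA)^{-1}A^TD\|\le\kappa .$$

**Proof.** Fix $b\in R^m$. Let $S$ and $S'$ be disjoint sets of indices such that the rows in $S$ are linearly independent. Let $x(S,S')$ minimize
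$$\mu\|x\|^2+\sum_{i\in S'}D_{ii}(\langle a_i,x\rangle-b_i)^2\quad\text{subject to}\quad A_Sx=b_S .$$
We prove $\|x(S,S')\|\le\kappa\|b\|$ by induction on $|S'|$. The lemma is the case $S=\emptyset$, $S'=\{1,\dots,m\}$.

If $S'=\emptyset$, the minimizer is $A_S^\dagger b_S$, or 0 when $S$ is empty. Otherwise choose $i\in S'$ and let $S''=S'\setminus\{i\}$. If $a_i$ is spanned by the rows in $S$, the $i$th term is constant on the feasible set, and $x(S,S')=x(S,S'')$.

In the remaining case, add the constraint $\langle a_i,x\rangle=t$ to the problem for $(S,S'')$. Its minimizer is affine in $t$. Its optimal value is a strictly convex quadratic in $t$, which is smallest at $t_0=\langle a_i,x(S,S'')\rangle$. After $D_{ii}(t-b_i)^2$ is added, the best $t$ lies between $t_0$ and $b_i$. Hence $x(S,S')$ lies on the segment joining $x(S,S'')$ and $x(S\cup\{i\},S'')$, and the induction hypothesis applies to both ends. □

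**Lemma 2.2** *For all $x,w\in R^n$, we have*
$$\|u(x)-u(w)\|\le\kappa\,\|\nabla F(x)-\nabla F(w)\|. \tag{3}$$

**Proof.** Each $\psi_i^\nu$ is a nondecreasing function of one variable, so $u(x)-u(w)=DA(x-w)$ for some diagonal $D\ge0$. Then $\nabla F(x)-\nabla F(w)=(\mu I+A^TDA)(x-w)$, and
$$u(x)-u(w)=DA(\mu I+A^TDA)^{-1}(\nabla F(x)-\nabla F(w)).$$
The matrix on the right is the transpose of the one in Lemma 2.1. □

### 2.3 Making a gradient small

Let $G$ be a convex function with an $L$-Lipschitz gradient and a minimizer $\hat x$. We use two published results.

* $N$ steps of Nesterov's fast gradient method from $y$ give a point $z$ with $G(z)-G(\hat x)\le2L\|y-\hat x\|^2/(N+1)^2$ [4, Theorem 4.4].
* $N$ steps of the method OGM-G of Kim and Fessler [12] from $z$ give a point $x$ with $\|\nabla G(x)\|^2\le4L(G(z)-G(\hat x))/(N+1)^2$.

Each step of either method evaluates one gradient and combines it linearly with two stored vectors. The coefficients come from a scalar recursion. As in [14], we run one method after the other, and we denote the result by $x=\mathcal A_N(G,L,y)$. It costs $2N$ gradients and satisfies

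$$\|\nabla G(x)\|\le\frac{3L}{N^2}\|y-\hat x\|. \tag{4}$$

## 3 A row-action method without stored multipliers

The algorithm proceeds in rounds. A round starts at a point $w$ and consists of stages $j=0,\dots,J$. From one stage to the next, a smoothing parameter $\tau_j$ is halved and a proximal weight $\sigma_j$ is doubled.

**Algorithm 3.1.**

*Initialization:* Choose $w^0\in R^n$. Let $w:=w^0$ and $J:=\lfloor\log_2K\rfloor$.

*Round:* Let $N:=\lceil9\sqrt{1+K/2^J}\,\rceil$, $x^{(-1)}:=w$ and $r^{(-1)}:=0$. For $j=0,\dots,J$, let

$$\begin{aligned}
\sigma_j&:=2^j\mu/12,\qquad\tau_j:=2^{J-j}\nu,\qquad L_j:=\mu+\sigma_j+\alpha^2/\tau_j,\\
F_j(x)&:=\frac\mu2\|x\|^2-\langle c,x\rangle+\sum_{i=1}^mh_i^{\tau_j}\big(\langle a_i,x\rangle+(\tau_j-\nu)u_i(w)\big),\\
G_j(x)&:=F_j(x)+\frac{\sigma_j}2\|x-x^{(j-1)}\|^2,\\
y^{(j)}&:=x^{(j-1)}-r^{(j-1)}/\sigma_j,\\
x^{(j)}&:=\mathcal A_N(G_j,L_j,y^{(j)}),\\
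r^{(j)}&:=\nabla F_j(x^{(j)}).
\end{aligned}$$

If $\|r^{(J)}\|\le\frac12\|\nabla F(w)\|$, *accept* the round and set $w:=x^{(J)}$. Otherwise keep $w$ and set $J:=J-1$. Then begin the next round.

A gradient of $F_j$ at $x$ costs one sweep. Start an accumulator at $\mu x-c$. When row $i$ is read, compute
$$\bar u_i=\psi_i^\nu(\langle a_i,w\rangle),\qquad v_i=\psi_i^{\tau_j}\big(\langle a_i,x\rangle+(\tau_j-\nu)\bar u_i\big),$$
add $v_ia_i$ to the accumulator, and discard both numbers. The rows may be taken in any order or in parallel. The only vectors stored are $c$, $w$, $x^{(j-1)}$, the accumulator and the working vectors of $\mathcal A_N$, at most eight in all.

If $h_i$ is the indicator function of $[\gamma_i,\delta_i]$, then
$$v_i=\bar u_i-\mathrm{mid}\left(\bar u_i,\ \frac{\delta_i+\nu\bar u_i-\langle a_i,x\rangle}{\tau_j},\ \frac{\gamma_i+\nu\bar u_i-\langle a_i,x\rangle}{\tau_j}\right),$$
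where mid is the median. This is the multiplier update of [18] with relaxation parameter $\|a_i\|^2/\tau_j$, applied to an interval shifted by $\nu\bar u_i$.

The shift has two consequences:

$$F_J=F,\qquad\qquad\nabla F_j(w)=\nabla F(w)\quad(0\le j\le J). \tag{5}$$

The first holds because $\tau_J=\nu$. For the second, (1) gives $u(w)\in\partial h(Aw-\nu u(w))$, and a second use of (1) gives $\psi^{\tau_j}(Aw+(\tau_j-\nu)u(w))=u(w)$. By the first identity, the multipliers at the end of a round depend on $x^{(J)}$ alone, so the old point $w$ can be forgotten.

## 4 Convergence Theorems

We first analyze one round and bound the cost of minimizing $F$. We then choose $\mu$ and $\nu$ for problems P, M and D.

### 4.1 Rate of convergence for the regularized problem

Throughout this subsection, put $s^{(j)}=\sigma_j(x^{(j)}-x^{(j-1)})$.

**Lemma 4.1** *For $0\le j\le J$, we have*
$$\|r^{(j)}+s^{(j)}\|\le\|r^{(j-1)}+s^{(j)}\|. \tag{6}$$

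**Proof.** The gradient of $G_j$ is $L_j$-Lipschitz, and $L_j/\sigma_j\le13+12K/2^J\le N^2/6$. Let $\hat x$ minimize $G_j$. By (4),
$$\|\nabla G_j(x^{(j)})\|\le\tfrac12\sigma_j\|y^{(j)}-\hat x\|.$$
Since $G_j$ is $\sigma_j$-strongly convex, this implies $\|x^{(j)}-\hat x\|\le\frac12\|y^{(j)}-\hat x\|$, and hence $\|x^{(j)}-y^{(j)}\|\ge\frac12\|y^{(j)}-\hat x\|$. Therefore
$$\|\nabla G_j(x^{(j)})\|\le\sigma_j\|x^{(j)}-y^{(j)}\|.$$
This is (6), because $\nabla G_j(x^{(j)})=r^{(j)}+s^{(j)}$ and $\sigma_j(x^{(j)}-y^{(j)})=r^{(j-1)}+s^{(j)}$. □

The first stage makes the gradient small, but it does so for the heavily smoothed function $F_0$.

**Lemma 4.2** *We have $\|r^{(0)}\|\le\frac15\|\nabla F(w)\|$.*

**Proof.** Since $r^{(-1)}=0$, (6) gives $\|r^{(0)}\|\le2\|s^{(0)}\|=\frac\mu6\|x^{(0)}-w\|$. By (5) and the $\mu$-strong convexity of $F_0$,
$$\mu\|x^{(0)}-w\|\le\|r^{(0)}-\nabla F(w)\|.$$
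Hence $6\|r^{(0)}\|\le\|r^{(0)}\|+\|\nabla F(w)\|$. □

The later stages remove the extra smoothing. The next lemma shows that their total effect on the gradient is controlled by the net change of the multipliers, however many stages there are.

**Lemma 4.3** *Let $\eta=2^J\mu\nu/12$. Then*
$$\|\nabla F(x^{(J)})\|^2\le\|r^{(0)}\|^2+\eta\,\|u(x^{(J)})-u(w)\|^2. \tag{7}$$

**Proof.** For $0\le j\le J$, define
$$v^{(j)}=\psi^{\tau_j}\big(Ax^{(j)}+(\tau_j-\nu)u(w)\big),\qquad e^{(j)}=v^{(j)}-u(w).$$
Then $r^{(j)}=\mu x^{(j)}-c+A^Tv^{(j)}$, and by (1),
$$v^{(j)}\in\partial h\big(Ax^{(j)}-\nu u(w)-\tau_je^{(j)}\big).$$
Let $j\ge1$. Using the monotonicity of $\partial h$ and $\tau_{j-1}=2\tau_j$, we obtain

$$\begin{aligned}
\langle r^{(j)}-r^{(j-1)},x^{(j)}-x^{(j-1)}\rangle
&\ge\langle e^{(j)}-e^{(j-1)},A(x^{(j)}-x^{(j-1)})\rangle\\
&\ge\tau_j\langle e^{(j)}-e^{(j-1)},e^{(j)}-2e^{(j-1)}\rangle\\
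&=\frac{\tau_j}2\left(3\|e^{(j)}-e^{(j-1)}\|^2-\|e^{(j)}\|^2+\|e^{(j-1)}\|^2\right).
\end{aligned}\tag{8}$$

On the other hand, squaring (6) gives

$$\|r^{(j)}\|^2-\|r^{(j-1)}\|^2+2\sigma_j\langle r^{(j)}-r^{(j-1)},x^{(j)}-x^{(j-1)}\rangle\le0. \tag{9}$$

The product $\sigma_j\tau_j$ equals $\eta$ for every $j$. Thus (8) and (9) imply
$$\|r^{(j)}\|^2-\eta\|e^{(j)}\|^2\le\|r^{(j-1)}\|^2-\eta\|e^{(j-1)}\|^2 .$$
Consequently $\|r^{(J)}\|^2\le\|r^{(0)}\|^2+\eta\|e^{(J)}\|^2$. Finally, $\tau_J=\nu$ gives $r^{(J)}=\nabla F(x^{(J)})$ and $v^{(J)}=u(x^{(J)})$. □

**Lemma 4.4** *A round is accepted whenever $J=0$ or $2^J\le K/\chi^2$.*

**Proof.** The case $J=0$ is Lemma 4.2. If $2^J\le K/\chi^2$, then $\eta\kappa^2\le1/12$. Put $g=\|\nabla F(w)\|$ and $g'=\|\nabla F(x^{(J)})\|$. By (3), (7) and Lemma 4.2,
$$g'^2\le\frac{g^2}{25}+\frac{(g+g')^2}{12}.$$
If $g<2g'$, the right-hand side is less than $(\frac4{25}+\frac9{12})g'^2<g'^2$, which is impossible. □

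**Theorem 4.1** *Let $\hat\chi=\min\{\chi,\sqrt K\}$. For every $w^0$ and every integer $t\ge1$, Algorithm 3.1 completes its $t$-th accepted round within*
$$64\,(t+8)\,\hat\chi\left(1+\log_2\frac K{\hat\chi^2}\right)$$
*sweeps. At that moment $\|\nabla F(w)\|\le2^{-t}\|\nabla F(w^0)\|$.*

**Proof.** The last assertion follows from the acceptance test and (5). Let $J^*=\lfloor\log_2(K/\hat\chi^2)\rfloor$. Since $1\le\hat\chi^2\le K$, we have $0\le J^*\le\lfloor\log_2K\rfloor$. By Lemma 4.4, a round with $J=J^*$ is always accepted. Hence $J$ never falls below $J^*$, and each larger value of $J$ accounts for at most one rejected round.

Consider a round with $J=J^*+l$. Since $K/2^J\ge1$ and $K/2^{J^*}\le2\hat\chi^2$, the number of its sweeps is
$$(J+1)(2N+1)\le30(J+1)\sqrt{K/2^J}\le30\sqrt2\,(J^*+1)\hat\chi\cdot(l+1)2^{-l/2}.$$
The numbers $(l+1)2^{-l/2}$, $l\ge0$, have maximum $3/2$ and sum less than $11.7$. Thus an accepted round costs at most $64(J^*+1)\hat\chi$ sweeps. All rejected rounds, together with the initial evaluation of $\nabla F(w^0)$, cost at most $512(J^*+1)\hat\chi$ sweeps. □

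The algorithm does not use $\kappa$, and the proof uses it only through (3). The theorem therefore remains true with $\kappa$ replaced by any constant, not less than $1/\alpha$, for which the particular function $F$ satisfies (3).

### 4.2 Interval constrained quadratic programs

**Theorem 4.2** *Suppose that problem P is feasible, and let $x^*$ be its solution. Let $0<\varepsilon\le\frac12$ and $\kappa'\ge\kappa$. Apply Algorithm 3.1 with $h_i$ the indicator function of $[\gamma_i,\delta_i]$, $\mu=1$, $\nu=\varepsilon/(2\kappa'^2)$ and $c=w^0=x^0$. After $\lceil\log_2(2K/\varepsilon)\rceil$ accepted rounds, we have*
$$\|w-x^*\|\le\varepsilon\|x^0-x^*\|.$$
*These rounds take*
$$O\left(\chi\,\log\frac{\kappa'}{\kappa\varepsilon}\,\log\frac{\alpha\kappa'}\varepsilon\right)$$
*sweeps, where the implied constant is absolute.*

**Proof.** Put $R=\|x^0-x^*\|$. Let $x_\nu$ minimize $F$, and let $u_\nu=u(x_\nu)$. Since $x^*$ is feasible, $u(x^*)=0$ and $\nabla F(x^*)=x^*-x^0$. Hence (3) gives $\|u_\nu\|\le\kappa R$. This holds for every $\nu>0$.

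Let $0<\nu'<\nu$. By (1), $u_\nu=\psi^{\nu'}(Ax_\nu-(\nu-\nu')u_\nu)$. So there is a diagonal $D\ge0$ such that
$$u_\nu-u_{\nu'}=D\big(A(x_\nu-x_{\nu'})-(\nu-\nu')u_\nu\big).$$
The optimality conditions give $x_\nu-x_{\nu'}+A^T(u_\nu-u_{\nu'})=0$. Therefore
$$x_\nu-x_{\nu'}=(\nu-\nu')(I+A^TDA)^{-1}A^TDu_\nu,$$
and Lemma 2.1 yields $\|x_\nu-x_{\nu'}\|\le\nu\kappa^2R$.

It follows that $x_{\nu'}$ converges as $\nu'\to0$. The limit is feasible, because $Ax_{\nu'}$ is within $\nu'\|u_{\nu'}\|$ of the box $[\gamma,\delta]$. Comparing the values of the penalized objective at $x_{\nu'}$ and $x^*$ shows that $\|x_{\nu'}-x^0\|\le R$. So the limit is $x^*$, and
$$\|x_\nu-x^*\|\le\nu\kappa^2R\le\varepsilon R/2 .$$

Finally, $\|\nabla F(x^0)\|=\|A^T(u(x^0)-u(x^*))\|\le\alpha^2R/\nu=KR$. After the stated number of rounds, $\|w-x_\nu\|\le\|\nabla F(w)\|\le\varepsilon R/2$. The count of sweeps follows from Theorem 4.1, since $K=2\alpha^2\kappa'^2/\varepsilon$. □

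### 4.3 General separable programs and transportation problems

A pair $(x^*,u^*)$ is a *primal-dual solution* of M and D if $u^*\in\partial h(Ax^*)$ and $A^Tu^*=c$.

**Theorem 4.3** *Suppose that there is a primal-dual solution with $\|x^*\|\le X$ and $\|u^*\|\le U$, where $X,U>0$. Let $0<\varepsilon\le\frac12$. Apply Algorithm 3.1 with $\mu=\varepsilon\alpha U/X$, $\nu=\varepsilon\alpha X/U$ and $w^0=0$. After $\lceil\log_2(2/\varepsilon^2)\rceil$ accepted rounds, put $x=w$, $u=u(w)$ and $p=Ax-\nu u$. Then:*

(a) *$u\in\partial h(p)$, $\ \|Ax-p\|\le3\varepsilon\alpha X$ and $\|A^Tu-c\|\le3\varepsilon\alpha U$;*

(b) *$h(p)-\langle c,x\rangle$ and $\sum_if_i(u_i)$ are within $10\,\varepsilon\alpha XU$ of the optimal values of M and D, respectively;*

(c) *the number of sweeps is $O(\chi\log^2(1/\varepsilon))$, where the implied constant is absolute.*

**Proof.** Since $K=\varepsilon^{-2}$, (c) follows from Theorem 4.1.

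By (1), $u^*=\psi^\nu(Ax^*+\nu u^*)$. Hence
$$\|\nabla F(0)\|=\|A^T(u(0)-u^*)\|\le\alpha(\alpha X/\nu+U)\le2\alpha U/\varepsilon .$$
At termination, therefore, $\|\nabla F(x)\|\le\varepsilon\alpha U=\mu X$. Put $z=\nabla F(x)/\mu$, so that $\|z\|\le X$ and $A^Tu-c=\mu(z-x)$. By (1) we have $u\in\partial h(p)$, and monotonicity gives
$$0\le\langle u-u^*,p-Ax^*\rangle=\mu\langle z-x,x-x^*\rangle-\nu\langle u-u^*,u\rangle .$$
Divide by $\mu X^2=\nu U^2=\varepsilon\alpha XU$. The result says that $(x/X,u/U)$ lies in the ball whose diameter is the segment from $(z/X,0)$ to $(x^*/X,u^*/U)$. This segment has length at most $\sqrt5$. Hence $\|x-z\|$, $\|x-x^*\|$ and $\|x\|$ are at most $3X$, and $\|u\|\le3U$. This proves (a).

The subgradient inequalities for $h$ at $Ax^*$ and at $p$ give
$$-\nu\langle u^*,u\rangle\le\big(h(p)-\langle c,x\rangle\big)-\big(h(Ax^*)-\langle c,x^*\rangle\big)\le\langle A^Tu-c,x-x^*\rangle .$$
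Those for its conjugate at $u^*$ and at $u$ give
$$\langle x^*,A^Tu-c\rangle\le\sum_i\big(f_i(u_i)-f_i(u_i^*)\big)\le\langle x,A^Tu-c\rangle+\nu\langle u,u^*-u\rangle .$$
Since $\langle u,u^*-u\rangle\le U^2/4$, the bounds above imply (b). □

The vectors $u$ and $p$ are never stored. One further sweep writes them out component by component. For a prescribed absolute accuracy, the bounds $X$ and $U$ enter the number of sweeps only through the logarithm.

**Corollary 4.1** *Let D be a flow problem with separable convex costs on a loopless directed graph with $n$ nodes and maximum degree $\Delta$. Under the hypotheses of Theorem 4.3 with $\alpha=\sqrt{2\Delta}$, its conclusions (a) and (b) are reached in $O(n\sqrt\Delta\log^2(1/\varepsilon))$ passes over the arcs, with $O(n)$ numbers of working storage.*

**Proof.** Here $A$ is the arc-node incidence matrix. Since $A^TA$ is the Laplacian, $\|A\|^2\le2\Delta$. Linearly independent rows form a forest. If $v$ is supported on a forest, then each nonzero $v_i$ is, up to sign, the sum of the components of $A^Tv$ on one side of arc $i$. Thus $|v_i|\le\sqrt n\|A^Tv\|$. A forest has fewer than $n$ arcs, so $\|v\|\le n\|A^Tv\|$. Hence $\kappa\le n$. □

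In the transportation problem of [18], the cost of arc $i$ is $\frac12q_iu_i^2+b_iu_i$ on an interval $[0,\ell_i]$, and
$$\psi_i^\tau(t)=\mathrm{mid}\left(0,\ \frac{t-b_i}{q_i+\tau},\ \ell_i\right).$$
With $n$ sources and sinks in total, the bound is $O(n^{3/2}\log^2(1/\varepsilon))$ sweeps. It holds for all $q_i\ge0$, however widely they vary, and the flows are not kept in memory.

## 5 Lower bounds

The bound of Theorem 4.1 is a product of three factors. We show that its order is optimal for fixed $\varepsilon$ and also, within a narrower class of methods, for $\chi=\sqrt2$.

### 5.1 Methods based on matrix-vector products

Consider a deterministic method that knows $\mu,\nu,c$ and the $h_i$, and learns about $A$ only through queries $(x,v)\mapsto(Ax,A^Tv)$. Its storage and its other computations are unrestricted. A sweep of Algorithm 3.1 amounts to at most three queries. The rotation argument below is that of Nemirovsky [13].

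**Theorem 5.1** *Let $\chi\ge\sqrt2$, $K\ge\chi^2$, $\mu\nu=1/K$ and $0<\varepsilon\le\frac12$. Suppose that such a method uses at most $T$ queries and returns $x$ with $\|\nabla F(x)\|\le\varepsilon\|\nabla F(0)\|$ on every instance, of any size, with $\|A\|\le1$ and $\kappa(A)\le\chi$. Then*
$$T+1\ge\frac\chi8\,\ln\frac K{5\chi^2\varepsilon}.$$

**Proof.** Put $d=2T+2$. Let $C(t)$ be the Chebyshev polynomial of degree $d$ evaluated at $(\chi^2+1-2\chi^2t)/(\chi^2-1)$. There are points $\chi^{-2}=t_0<\dots<t_d=1$ with $C(t_l)=(-1)^l$.

Let $\Lambda_l$ be the Lagrange basis polynomials for these points, and let $\beta_l=\Lambda_l(-1/K)-\Lambda_l(0)$. On $(-\infty,0]$, the polynomial $\Lambda_l$ has sign $(-1)^l$ and strictly decreasing absolute value. So $\beta_l$ has sign $(-1)^l$, and
$$B:=\sum_l|\beta_l|=C(-1/K)-C(0).$$
The polynomial $C$ is positive and convex on $(-\infty,0]$. Using $\operatorname{arcosh}(1+s)\le\sqrt{2s}$ with $s=4/(\chi^2-1)\le8/\chi^2$, we get
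$$B\le\frac{\chi^2}K\,C(-\chi^{-2})\le\frac{\chi^2}K\,e^{4d/\chi}. \tag{10}$$

Let $A_0$ be $\mathrm{diag}(\sqrt{t_0},\dots,\sqrt{t_d})$ with one zero column appended. Let $c$ be the unit vector with components $\sqrt{|\beta_l|/(2B)}$, $0\le l\le d$, and last component $1/\sqrt2$. Let every $h_i$ be the indicator function of $\{0\}$. We take $A=WA_0V^T$, where $V$ and $W$ are orthogonal and $Vc=c$. Every such matrix has full row rank and singular values in $[1/\chi,1]$, so $\kappa(A)\le\chi$.

Put $H=A_0^TA_0$ and $\mathcal X_k=\mathrm{span}\{c,Hc,\dots,H^kc\}$. Put $\mathcal Y_0=\{0\}$ and $\mathcal Y_k=A_0\mathcal X_{k-1}$. The eigenvalues of $H$ are distinct and no component of $c$ vanishes, so each of the two chains increases strictly until it fills its space.

When the $k$th query $(x,v)$ arrives, modify $V$ and $W$, without changing them on $\mathcal X_{2k-2}$ and $\mathcal Y_{2k-2}$, so that $x\in V\mathcal X_{2k-1}$ and $v\in W\mathcal Y_{2k-1}$. The answers then lie in $W\mathcal Y_{2k}$ and $V\mathcal X_{2k}$, and later modifications do not affect them. One last modification puts the output in $V\mathcal X_{2T+1}$.

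Thus the output is $x=Vq(H)c$ for a polynomial $q$ of degree less than $d$. We have $-\nabla F(x)=V\rho(H)c$, where $\rho(t)=1-(\mu+t/\nu)q(t)$ has degree at most $d$ and $\rho(-1/K)=1$. The accuracy requirement reads
$$\frac12\rho(0)^2+\frac1{2B}\sum_l|\beta_l|\rho(t_l)^2\le\varepsilon^2 .$$
In particular $\rho(0)\le1/\sqrt2$. By the Cauchy–Schwarz inequality,
$$1-\frac1{\sqrt2}\le\rho(-1/K)-\rho(0)=\sum_l\beta_l\rho(t_l)\le\sqrt2\,B\varepsilon .$$
Hence $B\ge1/(5\varepsilon)$, and (10) completes the proof. □

Take $\varepsilon=\frac12$, $\chi\ge\sqrt2$ and $K\ge5\chi^2$. Theorems 4.1 and 5.1 then show that the worst-case cost of halving the gradient has exact order $\chi\log(K/\chi^2)$. Unlimited storage would improve on Algorithm 3.1 by at most a constant factor in this task.

### 5.2 The product of the logarithms

A *span method* starts from $c$ and builds vectors in $R^n$ and $R^m$ by the following operations:

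* linear combinations, with scalar coefficients chosen in any way;
* multiplications by $A$ and $A^T$;
* *evaluations* $t\mapsto\psi^\tau(t)$, where $\tau$ is common to all rows and is chosen, possibly adaptively, from a finite set that depends only on $\alpha,\mu,\nu$ and the accuracy.

Algorithm 3.1 with $w^0=0$ is a span method that makes two evaluations per sweep. The next proof is modeled on the classical rational approximation argument for alternating direction parameters, which goes back to Zolotarev's problem.

**Theorem 5.2** *Let $K>4$, $\mu\nu=2/K$ and $0<\varepsilon<1$. Consider the instances, of any size, in which the $h_i$ are quadratic and $A$ consists of two stacked identity matrices, so that $\alpha=\chi=\sqrt2$. Suppose that a span method uses at most $T$ evaluations and returns $x$ with $\|\nabla F(x)\|\le\varepsilon\|\nabla F(0)\|$ on all of them. Then*
$$T+1\ge\frac1{\pi^2}\,\ln\frac K4\,\ln\frac1\varepsilon .$$

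**Proof.** Let the two rows belonging to coordinate $l$ carry the functions $d_lt^2/2$ and $d_l'\,t^2/2$, where $d_l,d'_l\ge0$. An evaluation multiplies the corresponding components by $d_l/(1+\tau d_l)$ and $d'_l/(1+\tau d'_l)$.

Suppose that the parameters used are $\theta_1,\dots,\theta_T$. By induction, the output has components $c_l\,q(d_l,d_l')$, where $q(d,d')$ is a polynomial of degree at most $T$ in each variable divided by $\prod_{k=1}^T(1+\theta_kd)(1+\theta_kd')$. The components of $-\nabla F(x)$ are $c_l\,\rho(d_l,d_l')$, where
$$\rho(d,d')=1-\left(\mu+\frac d{1+\nu d}+\frac{d'}{1+\nu d'}\right)q(d,d'). \tag{11}$$
Thus $\rho$ has the same form as $q$, with one more parameter $\theta_0=\nu$.

Define a random pair $(d,d')$ as follows. Choose $z\in[\mu^{1/2},(2\nu)^{-1/2}]$ so that $\ln z$ is uniformly distributed. The range of $\ln z$ has length $\lambda=\frac12\ln(K/4)$. Determine $d'\ge0$ by
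$$\frac{d'}{1+\nu d'}=\frac{z^2}{1-\nu z^2}-\mu ,$$
which is possible because the right-hand side lies in $[0,1/\nu)$. Finally let $d=y^2$, where $y$ has conditional density $z/(\pi(z^2+y^2))$.

Put $z_k=\theta_k^{-1/2}$, and fix a value of $z$ different from all the $z_k$. The function
$$\phi(\zeta)=\rho(-\zeta^2,d')\prod_{k=0}^T\frac{z_k-\zeta}{z_k+\zeta}$$
is bounded and analytic in the closed right half-plane, and $|\phi(\mathrm iy)|=|\rho(y^2,d')|$. By (11) and the choice of $d'$, we have $\rho(-z^2,d')=1$. Poisson's formula and the Cauchy–Schwarz inequality give
$$E[\rho^2\mid z]\ge|\phi(z)|^2=\prod_{k=0}^T\tanh^2\frac{\ln z-\ln z_k}2 .$$
Since $\int_{-\infty}^\infty\ln\tanh^2(s/2)\,ds=-\pi^2$, Jensen's inequality yields
$$E[\rho^2]\ge\exp\big(-(T+1)\pi^2/\lambda\big). \tag{12}$$

It remains to pass to a finite instance. Because the parameters come from a finite set, the squares of all possible functions $\rho$ span a finite-dimensional space of bounded functions on $[0,\infty)^2$. By Carathéodory's theorem, some probability measure with finitely many atoms $(d_l,d'_l)$ has the same expectations on this space. Let $c_l^2$ be its weights. For this instance, $\|\nabla F(0)\|=1$ and $\|\nabla F(x)\|^2=E[\rho^2]$. The theorem now follows from (12). □

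## 6 Conclusion

For solvable separable convex programs, a method that reads one row at a time needs no stored multipliers, and its number of sweeps can be bounded in terms of the matrix and the relative accuracy alone. The bound is linear in $\chi$ and quadratic in $\log(1/\varepsilon)$, whatever the convex functions are.

The number $\chi$ may be very large for an unstructured matrix, in which case Theorem 4.1 returns to the accelerated bound of order $\sqrt K\log(1/\varepsilon)$. The method combines the rows simultaneously, so our results do not bound the number of sweeps of the successive algorithm of [18]. We have not studied rounding errors or practical performance. It also remains open whether the full product in Theorem 4.1 is necessary when $\chi$, $K$ and $1/\varepsilon$ grow together.
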